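# Polynomial-time reconstruction of discrete piecewise polynomials and constrained pulse streams near the rate of innovation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The annihilating filter recovers a discrete-time periodic signal with $K$ polynomial pieces of degree $R$ from $2K(R+1)+1$ lowpass Fourier coefficients, although the signal has only $K(R+2)$ parameters. For fixed $R$ and $\varepsilon>0$, we show that $(1+\varepsilon)K(R+2)$ coefficients suffice to list all consistent signals in time polynomial in the period. For every set of knots and almost every choice of the pieces, the list has one entry.

This follows from a result on streams of pulses. A pulse consists of boundedly many Diracs and derivatives of Diracs at equispaced sites, with amplitudes in one of finitely many fixed semialgebraic sets. If distinct pulses share no site and the spacing is nonresonant, almost every stream with $D$ degrees of freedom is recovered in polynomial time from $(1+\varepsilon)D+O(1)$ samples, and $D$ samples are necessary. For example, almost every stream of $K$ Diracs with weights in a known finite set is recovered from $(1+\varepsilon)K+O(1)$ samples.

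Samples are noiseless, arithmetic and root finding are exact, and the exponents in the running times depend on $\varepsilon$ and on the signal model.

**Index Terms**

Sampling, rate of innovation, piecewise polynomials, finite alphabets, nonlinear annihilating filters, list decoding.

## I. Introduction

Let a periodic signal be filtered by a periodized sinc kernel of bandwidth $[-M,M]$. Any $N=2M+1$ or more equispaced samples per period give its $N$ central Fourier coefficients. A parametric signal with $D$ real degrees of freedom cannot in general be recovered if $N<D$. Two questions follow:

1. How close to $D$ can $N$ be if reconstruction has to take polynomial time?
2. Which kinds of prior knowledge about the signal can be exchanged for samples?

Vetterli, Marziliano and Blu [1] recover $K$ Diracs from $2K+1$ samples with an annihilating filter. Their Theorem 1 treats discrete-time piecewise polynomials by differencing them into $K(R+1)$ Diracs, which takes $2K(R+1)+1$ samples. These Diracs come in $K$ runs, but the filter treats every location as a separate unknown. It also gains nothing from constraints on the weights.

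For streams of differentiated Diracs, Batenkov [2] and Grosdos Koutsoumpelias and Wageringel [3] work with about as many samples as parameters. They do so by solving nonlinear systems whose number of unknowns grows with $K$. Special constraints on the weights have classical solutions: Newton's identities for equal weights, and Markov's moment problem for two-level signals [4].

In coding theory, runs of Diracs correspond to errors in folded Reed–Solomon codes, whose decoders approach capacity as the run length grows [5], [6]. The recent capacity-achieving decoders for ordinary Reed–Solomon codes [7], [8], [9] take polynomial time when the gap to capacity is a fixed fraction of the block length. Here that would mean a surplus of samples proportional to the period, however small $K$ is.

We reduce the count in Theorem 1 of [1] to $(1+\varepsilon)K(R+2)$ for every fixed degree and every period, with a list as output in the worst case. The same method exploits arbitrary semialgebraic constraints within each pulse, and unknown mixtures of pulse types. To our knowledge, no polynomial-time method was known at these sample counts.

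Several ideas are borrowed. Interpolating an equation with multiplicities and then solving it is the scheme of Guruswami and Sudan [10]. The gain from many derivatives under a weight cutoff underlies Demailly's jet differentials [11] and the hidden-derivative method of Brakensiek, Chen, Putterman, Zhang and Zheng [7]. Our monomial count is a version of the Erdős–Lehner law [12], proved with the product measure used by Fristedt [13]. Describing solutions by boundedly many parameters follows Kopparty [14] and Jeronimo [8]. Since our equation contains shifts, we solve it with a Newton polygon, as is done for $q$-difference equations [15]. The main new ingredient is a bound on pole orders, at unknown locations, that is proportional to the dimension of the local model.

Section II defines the signals, and Section III gives the reconstruction algorithm. Sections IV and V prove the sampling theorems in discrete and continuous time. Section VI gives applications. The nonlinear annihilating filter on which everything rests is constructed in the Appendix.

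## II. Pulse streams and their rate of innovation

We normalize the period to 1. Fix an integer $b\ge1$ and a spacing $\Delta$ such that $0,\Delta,\dots,(b-1)\Delta$ are distinct modulo 1. Put $q=e^{-2\pi i\Delta}$.

*Definition 1:* A **model** is a finite family of types. A type $\alpha$ consists of a length $b_\alpha\le b$ and a nonempty semialgebraic set $Y_\alpha\subset\mathbb R^{b_\alpha\times b}\setminus\{0\}$. The **pulse** of type $\alpha$ with position $t_0$ and amplitude $a\in Y_\alpha$ is the periodic distribution
$$\sum_{l=0}^{b_\alpha-1}\sum_{j=0}^{b-1}a_{lj}\,\delta^{(j)}(t-t_0-l\Delta).$$
Its **sites** are the points $t_0+l\Delta$, $0\le l<b_\alpha$. It has $\nu_\alpha=1+\dim Y_\alpha$ degrees of freedom.

*Definition 2:* A **stream** is a finite sum of pulses, no two of which share a site. Its **cost**, or rate of innovation, is the sum of their degrees of freedom. Given $D\ge1$ and data $Z[m]$, $|m|\le M$, a **candidate** is a distribution that has these Fourier coefficients and can be written as a stream of cost at most $D$.

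No minimum separation is required. If a signal $x$ satisfies $x^{(R+1)}=w$ for a stream $w$, then the data of $w$ are $(2\pi im)^{R+1}X[m]$. They are obtained with the sinc kernel or with the differentiated sinc kernel of [1]. The stream determines $x$ up to its mean.

Our hypothesis is
$$0<\varepsilon\le1,\qquad N\ge(1+\varepsilon)D,\qquad q^h\ne1\quad(0<h<N).\tag{1}$$
The last condition is nonresonance. Some such condition is needed, since the pulse $\delta(t)+\delta(t-\frac12)$ has no odd frequencies. If all types have length one, $\Delta$ plays no role and we take it irrational.

The letter $C$ and all implied constants depend only on the model and on $\varepsilon$. In particular, they do not depend on $\Delta$. An **operation** is an exact arithmetic operation, a comparison, or the extraction of the roots of a univariate polynomial. We use standard facts on semialgebraic sets (dimension, stratification and choice) from [16], [17].

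To a stream with Fourier coefficients $Z[m]$ we attach
$$f(z)=\sum_{m\ge-M}Z[m]z^m,\qquad F(z)=\sum_{|m|\le M}Z[m]z^m,$$
of which $F$ is known. Let $\theta=z\,d/dz$ and $\zeta=e^{2\pi it_0}$. The term $\delta^{(j)}(t-t_0)$ contributes
$$(2\pi i\theta)^j\,\frac{(z/\zeta)^{-M}}{1-z/\zeta}$$
to $f$. This gives three facts.

- **(F1)** We have $z^Mf=U/V$ in lowest terms, with $\deg U<\deg V$ and $V(0)\ne0$. We call $\deg V$ the order. Each pulse adds at most $b^2$ to it. A combination of Diracs and derivatives that has order at most $N$ and zero data is zero, since $z^N$ divides $U$.
- **(F2)** In the coordinate $z=\zeta e^s$, the displayed term has polar part $-(2\pi i\,d/ds)^js^{-1}$. Thus the coefficients at a site and the polar part there are related by a linear bijection that is independent of $M$ and $\zeta$.
- **(F3)** We have $f=F+O(z^{M+1})$ at $0$, and $f=O(z^{-M-1})$ at infinity.

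## III. Reconstruction of pulse streams

A candidate has order at most $b^2N$. The ordinary annihilating filter would therefore recover it from $2b^2N$ coefficients. The Appendix extrapolates the missing coefficients up to a bounded number of parameters, and it remains to search over those parameters.

We also need the following notion for Section V. The *neighborhood* of a pulse at $t_0$ is $\{t_0+l\Delta:|l|\le2b\}$. The pulse is *present* in a stream if the two have the same coefficients at every point of this neighborhood.

*Proposition 1:* Fix a model and assume (1). The following hold for arbitrary data.

(a) In $N^C$ operations one can compute a list of candidates. The list is nonempty if a candidate exists, and it contains every candidate if there are finitely many.

(b) If $\Delta=1/P$ for an integer $P$, and positions are required to be multiples of $\Delta$, the same holds with $P^C$ operations.

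(c) Given at most $2N$ pulses, the set of those present in a candidate takes at most $N^C$ values as the candidate varies.

*Proof:* We parametrize the possible functions $f$, divide the parameter space into cells, and test one point in each cell.

1. Proposition 3 in the Appendix gives $N^{O(1)}$ rational maps $\xi\mapsto(Z_\xi[m])_{M<m\le2b^2N}$ whose images cover all candidates. They have $O(1)$ complex variables and degree $N^{O(1)}$. Fix one map, extended by the data, and an order $1\le\kappa\le b^2N$. The zero stream is tested separately.

   Put $c_n=Z_\xi[n-M]$. Solve
   $$\sum_{j=0}^{\kappa}V_jc_{n-j}=0\quad(\kappa\le n<2\kappa),\qquad V_0=1,$$
   by Cramer's rule, and let $U=V\sum c_nz^n \bmod z^\kappa$. Clearing denominators gives polynomials $U_\xi(z)$, $V_\xi(z)$ of degree $N^{O(1)}$ in $(\xi,z)$.

   Call $\xi$ *admissible* if the denominator of the map, the determinant $\det(c_{j+l})_{j,l<\kappa}$ and the coefficient of $z^\kappa$ in $V_\xi$ are nonzero, and $U_\xi\equiv z^MFV_\xi \pmod{z^N}$. The Hankel determinant of size $\kappa$ is nonzero for a proper rational function of order $\kappa$, and zero for one of smaller order. So $U_\xi/V_\xi$ is in lowest terms for admissible $\xi$. Moreover, every candidate has $f=f_\xi:=z^{-M}U_\xi/V_\xi$ for some map, some $\kappa$ and some admissible $\xi$.

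2. Once the multiplicity $\mu\le b$ of $\zeta$ as a root of $V_\xi$ is specified, the polar part of $f_\xi$ at $\zeta$ is rational in $(\xi,\zeta)$, of degree $N^{O(1)}$. Hence each condition below is a Boolean combination of $N^{O(1)}$ polynomial sign conditions of degree $N^{O(1)}$, in the real and imaginary parts of $(\xi,\zeta)$:
   - $\xi$ is admissible;
   - $|\zeta|=1$;
   - $q^l\zeta$ is a root of $V_\xi$ of multiplicity at least $\mu$, for given $|l|\le2b$ and $\mu\le b+1$;
   - the polar parts at $\zeta q^{-l}$, $0\le l<b_\alpha$, correspond under (F2) to an element of $Y_\alpha$, for given $\alpha$.

   In a fixed number of variables, a cylindrical algebraic decomposition adapted to a family of polynomials has polynomially many cells. It can be computed, with a sample point in each cell, in time polynomial in the number and degrees of the polynomials [16, Chs. 5 and 11]. Apply this with the coordinates of $\zeta$ last.

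   The cells of $\xi$-space are connected. Over an admissible cell, the roots of $V_\xi$ and their multiples by $q^l$, $|l|\le 2b$, form finitely many disjoint graphs of continuous functions. Each condition above is constant along each graph. By connectedness, $q^l$ times a root graph is again one of these graphs, so coincidences between sites are also constant over the cell.

   A pulse is nonzero, so each of its sites is such a multiple of a root. A decomposition of $f_\xi$ into pulses at one point of the cell therefore continues over the whole cell, with the same types. Thus $f_\xi$ is a candidate everywhere on the cell or nowhere on it.

3. At the sample point, compute the poles and polar parts. Reject the point unless all poles lie on the unit circle and have order at most $b$. List the $O(N)$ pairs of a type $\alpha$ and a position whose sites carry an element of $Y_\alpha$.

   Each pair occupies consecutive vertices of the graph $t\to t+\Delta$ on the sites involved, and the components of this graph are paths and cycles. Dynamic programming finds a cheapest disjoint family covering the support. On a cycle, one first tries each choice for the pulse covering one fixed support point. Output the stream if such a family exists and has cost at most $D$.

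   The Taylor coefficients of $z^Mf_\xi$ are continuous on a cell. If there are finitely many candidates, $f_\xi$ is thus constant on each cell of candidates. This proves (a).

4. For (b), add the condition $\zeta^P=1$ in Step 2 and test it in Step 3, noting that $N\le P$ by (1). For (c), add for each given pulse the condition on $\xi$ that it be present. The number of cells remains $N^{O(1)}$, and the set of present pulses is constant on each cell of candidates. ■

*Algorithm 1:* Reconstruction of a pulse stream.

1. Compute $Z[m]$, $|m|\le M$, from the samples.
2. Solve the linear system of Proposition 2 for the nonlinear annihilating filter.
3. Extrapolate the spectrum as in Proposition 3.
4. Apply the ordinary annihilating filter symbolically and decompose the parameter space.
5. Output the candidates found at the sample points.

## IV. Discrete-time periodic piecewise polynomials

Let $x[n]$ be real, with period $P$ and zero mean. Suppose there are knots $n_1<\dots<n_K<n_{K+1}=n_1+P$ such that $x$ is a polynomial of degree at most $R$ on each $[n_k,n_{k+1})$. Equivalently, the $(R+1)$th backward difference $w$ of $x$ is supported on
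$$S=\bigcup_k\{n_k,\dots,n_k+R\}\pmod P.$$
With $q=e^{-2\pi i/P}$, its Fourier coefficients are $Z[m]=(1-q^m)^{R+1}X[m]$.

As in [1], we filter with the differentiated sinc kernel of bandwidth $[-M,M]$ and take equispaced samples. Their number may be any divisor of $P$ that is at least $N=2M+1$. They are equivalent to the data $Z[m]$, $|m|\le M$. Treating each run of $S$ as one pulse gives the first main result.

*Theorem 1:* Fix $R\ge0$ and $0<\varepsilon\le1$, and suppose that
$$(1+\varepsilon)K(R+2)\le N\le P.$$
All zero-mean signals of period $P$ that have at most $K$ pieces of degree at most $R$ and match the samples can be listed in $P^{C}$ operations, where $C=C(R,\varepsilon)$. For every choice of knots, each signal outside a finite union of proper linear subspaces is the only entry on its list.

*Proof:* We first compute the list and then show that it is usually a singleton.

1. Take $b=R+1$ and $\Delta=1/P$. For each length $l\le b$, take the type consisting of all nonzero combinations of $l$ consecutive undifferentiated Diracs. It has $l+1\le R+2$ degrees of freedom. Cut the $k$th run of $S$ just before $n_{k+1}$, and discard runs on which $w$ vanishes. This writes $w$ as a stream of cost at most $D=K(R+2)$, and (1) holds.

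   A candidate on the grid has at most $D\le N$ support points. By (F1), each support carries at most one candidate. There are thus finitely many candidates, and Proposition 1(b) lists them all.

   Keep those whose support can be covered by $K$ runs of length $b$, which is tested greedily from each starting point. Since $Z[0]=0$, each is the $(R+1)$th difference of a unique zero-mean signal.

2. For fixed knots, $w$ ranges over the space $E_S$ of real vectors supported on $S$ with zero sum. Let $S'$ come from another choice of knots. The vectors of $E_S$ that have the same data as some vector of $E_{S'}$ form a subspace. If this subspace is proper, we exclude it.

   Otherwise, any difference of two unit vectors supported in $S$ has the same data as some $w'\in E_{S'}$. Their supports together have at most $Kb+2$ points. We have $Kb+2\le N$ because $N>K(b+1)$, so the two vectors are equal by (F1). Hence $E_S\subset E_{S'}$. The data are injective on $E_{S'}$, so $S'$ gives no second solution. There are finitely many sets $S'$, which completes the proof. ■

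For piecewise linear signals the count drops from $4K+1$ to about $3K$, and for piecewise cubics from $8K+1$ to about $5K$. There is no gain for $R=0$.

Lists are unavoidable at these rates. If $P\ge2Kb$ and $N\le2Kb-3$, take disjoint $S,S'$ of size $Kb$. Then $E_S\oplus E_{S'}$ has dimension $2Kb-2$, while zero data impose at most $N-1$ real conditions on it. Two distinct signals therefore have the same samples.

Step 2 also shows that $K(R+1)+2$ coefficients identify almost every signal by exhaustive search over the knots. We do not obtain a polynomial-time algorithm at that smaller count.

## V. Continuous-time periodic streams

When positions are continuous, $D$ is a true lower bound, and we approach it for every model. Fix types $\alpha_1,\dots,\alpha_K$ of total cost $D$. View positions as points of the unit circle. The positions and amplitudes of streams with these types form a semialgebraic set $\Theta$ of dimension $D$. "Almost every" will mean outside a semialgebraic subset of smaller dimension.

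The idea for uniqueness is that an open set of ambiguous streams would produce exponentially many patterns, contradicting Proposition 1(c).

*Theorem 2:* For every model and $0<\varepsilon\le1$ there is a constant $C$ with the following property. If (1) holds and $N\ge C$, then almost every stream in $\Theta$ is the only candidate for its data. It is computed from the data in $N^C$ operations, given $D$, $\Delta$ and the model. Neither $K$ nor the types of the individual pulses need be known.

If $N<D$, almost every stream in $\Theta$ shares its data with infinitely many others.

*Proof:* For the first assertion, Proposition 1(a) reduces the task to uniqueness. Put
$$\nu=\max_\alpha\nu_\alpha,\qquad K'=\Big\lfloor\frac{\varepsilon N}{6b^2\nu}\Big\rfloor .$$
Then
$$2b^2\nu K'\le N,\qquad (1+\varepsilon/2)(D+\nu K')\le N.\tag{2}$$

1. Remove from $\Theta$ the parameters for which two neighborhoods meet. Also remove those for which some pulse $k$ is itself a stream of cost less than $\nu_{\alpha_k}$. In the second case there are finitely many choices of types and relative positions for the cheaper stream. Its amplitudes have total dimension at most $\nu_{\alpha_k}-2<\dim Y_{\alpha_k}$. So both removed sets have dimension less than $D$.

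2. Let $w$ be a remaining stream and let $w'\ne w$ be a candidate. We claim that at least $K'$ pulses of $w$ are absent from $w'$.

   Suppose pulse $k$ is present in $w'$. The pulses of $w'$ whose supports meet its support have all their sites in its neighborhood. They therefore sum to pulse $k$, and by Step 1 they cost at least $\nu_{\alpha_k}$. Different indices $k$ use different pulses of $w'$.

   If fewer than $K'$ pulses were absent, cancelling the present ones would write $w-w'$ as a difference of two streams of cost at most $\nu K'$. By (2) it would have order at most $N$, and by (F1) it would vanish. This proves the claim.

3. Suppose that the ambiguous parameters have dimension $D$. Then for some set $I$ of $K'$ indices, the parameters admitting a candidate from which all pulses in $I$ are absent have dimension $D$. This semialgebraic set contains an open subset of a product of circles and smooth strata of the $Y_{\alpha_k}$.

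   We can therefore fix the amplitudes and find open arcs $O_1,\dots,O_K$ such that the stream $w(\mathbf t)$ has such a candidate $w'(\mathbf t)$ for every $\mathbf t\in\prod O_k$. Choose $w'(\mathbf t)$ and its decomposition into pulses semialgebraically.

4. For $k\in I$ draw two positions $t_k^0,t_k^1\in O_k$, and for $k\notin I$ draw one. All draws are independent and uniform. Let $\tilde w$ be the sum of all $K+K'$ pulses. For $\sigma\in\{0,1\}^I$, let $\mathbf t_\sigma$ use the positions $t_k^{\sigma_k}$, and put
   $$\tilde w_\sigma=\tilde w-w(\mathbf t_\sigma)+w'(\mathbf t_\sigma).$$
   Each unused position $t_k^{1-\sigma_k}$ is independent of $\mathbf t_\sigma$ and of the other unused positions. Almost surely, for all $\sigma$, its neighborhood misses those of all other pulses of $\tilde w$ and of $w'(\mathbf t_\sigma)$.

   Every $\tilde w_\sigma$ is then a stream of cost at most $D+\nu K'$ with the same data as $\tilde w$. For $k\in I$, the pulse at $t_k^{1-\sigma_k}$ is present in $\tilde w_\sigma$ and the pulse at $t_k^{\sigma_k}$ is absent. These are $2^{K'}$ different patterns. By (2), Proposition 1(c) applies with $\varepsilon/2$ and gives $2^{K'}\le N^{O(1)}$. This is false for large $N$, which proves uniqueness.

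5. The data define a semialgebraic map $\Theta\to\mathbb R^N$, and the union of its finite fibers has dimension at most $N$. A stream has only finitely many representations in $\Theta$: its support leaves finitely many choices of positions, and these determine the amplitudes. This proves the assertion for $N<D$. ■

## VI. Applications

### A. Weights in a finite alphabet

When each weight is known to lie in a finite set, only the positions are degrees of freedom.

*Corollary 1:* Fix a finite set $A\subset\mathbb R\setminus\{0\}$ and $0<\varepsilon\le1$. Let $N\ge\max\{(1+\varepsilon)K,C\}$. For all $c_1,\dots,c_K\in A$ and almost all positions, $\sum_kc_k\delta(t-t_k)$ is determined by its $N$ central Fourier coefficients among streams of at most $K$ distinct Diracs with weights in $A$. It is computed in $N^C$ operations.

*Proof:* Apply Theorem 2 with $b=1$ and one type $Y=\{c\}$ for each $c\in A$. ■

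After differentiation, this covers piecewise constant signals with finitely many known levels, and splines whose highest derivative has jumps in $A$. For these signals it asymptotically halves the count $2K+1$ of [1, Proposition 2 and Theorem 2]. Exceptional positions do exist: $K$ equispaced unit Diracs have $Z[m]=0$ for $0<|m|<K$, whatever their common offset.

### B. Mixtures of pulse shapes

Let $\Delta>0$ be irrational. Let $g_1,\dots,g_J$ be known nonzero, compactly supported, real piecewise polynomials of degree at most $R<b$, with knots in $\{0,\Delta,\dots,(b-1)\Delta\}$. Consider
$$x(t)=\sum_{k=1}^Kc_k\sum_{n\in\mathbb Z}g_{j_k}(t-t_k-n),\tag{3}$$
with unknown labels $j_k$, gains $c_k\ne0$ and delays $t_k$. The pulses may overlap in time, but we require that they share no site.

*Corollary 2:* Fix these shapes and $0<\varepsilon\le1$, and let $N\ge\max\{2(1+\varepsilon)K,C\}$. For all labels and almost all gains and delays, $x$ is determined by its $N$ central Fourier coefficients among signals (3) with at most $K$ pulses and no shared sites. It is computed in $N^C$ operations.

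*Proof:* The nonzero multiples of $g_j^{(R+1)}$ form a type with two degrees of freedom. Theorem 2 recovers $x^{(R+1)}$, and $X[0]$ gives the mean. ■

## VII. Conclusion

- For fixed $R$ and $\varepsilon$, discrete-time piecewise polynomials can be listed in polynomial time from $(1+\varepsilon)K(R+2)$ lowpass coefficients. For all knots, the answer is almost always unique.
- For every fixed model with nonresonant spacing, almost every continuous-time stream is recovered in polynomial time from $(1+\varepsilon)D+O(1)$ samples, and $D$ samples are necessary.
- The exponents produced by the proof are very large. We make no claim about practical efficiency or robustness to noise.

## Appendix: The nonlinear annihilating filter

Assume (1). Put $\eta=\varepsilon/10$ and $r=\lceil b/\eta\rceil$. Then
$$\eta r\ge1,\qquad(1+\eta)(r+b-1)D<(1-3\eta)rN,\tag{4}$$
because $r+b-1\le(1+\eta)r$ and $(1+\eta)^2<(1-3\eta)(1+\varepsilon)$.

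We use variables $y=(y_{lj})$, with $0\le l<r$ and $j\ge0$, and give $y_{lj}$ the **weight** $b+j$. We will substitute for $y$ the vector
$$\mathcal Jf=\big(\theta^j[f(q^lz)]\big)_{l,j}.$$

### A. Counting monomials

Let $p(n)$ be the number of monomials in $y$ of weight at most $n$. For $\beta>0$ put
$$\Xi=\sum_{\text{monomials}}e^{-\beta\,\mathrm{weight}}=\prod_{j\ge b}(1-e^{-\beta j})^{-r}.$$
This is finite for every $\beta>0$, so $p(n)e^{-\beta n}$ tends to zero and attains its maximum at some $n=W$. Hence
$$p(W-n)\le e^{-\beta n}p(W).\tag{5}$$
Put
$$L=\beta^{-1}\log(1/\beta),\qquad d_0=\lceil(1-\eta)rL\rceil,\qquad d_1=\lfloor(1+\eta)rL\rfloor .$$
In the next two lemmas $\beta\to0$, and implied constants do not depend on $\beta$.

*Lemma 1:* For small $\beta$, among the monomials of weight at most $W$, at least $\eta p(W)/2$ have degree at most $d_1$, and only $O(\beta^2)p(W)$ have degree less than $d_0$.

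*Proof:* By (5), the average exponent of a variable of weight $j$ in these monomials is
$$\sum_{n\ge1}\frac{p(W-nj)}{p(W)}\le\frac1{e^{\beta j}-1}.$$
Comparison with an integral bounds the average degree by
$$r\beta^{-1}\big(1-\log(1-e^{-\beta})\big)=(1+o(1))rL.$$
Markov's inequality gives the first claim.

Now give each monomial the probability $e^{-\beta\,\mathrm{weight}}/\Xi$. The mean weight is $r\sum_{j\ge b}j/(e^{\beta j}-1)\le2r\beta^{-2}$. By Markov's inequality and the choice of $W$,
$$\Xi/2\le(4r\beta^{-2}+1)\,p(W)e^{-\beta W}.$$
The number of monomials of weight at most $W$ and degree less than $d_0$ is at most
$$\sum_{\text{monomials}} e^{\beta(W-\mathrm{weight})}\,e^{4\beta((1-\eta)rL-\mathrm{degree})}
=e^{\beta W}\,\Xi\,\beta^{-4(1-\eta)r}\prod_{j=b}^{b+3}(1-e^{-\beta j})^r .$$
This is $O(\beta^{4\eta r-2})p(W)$, and $\eta r\ge1$. ■

### B. An equation satisfied by all candidates

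*Lemma 2:* For small $\beta$ there is a space $\mathcal S$ of complex polynomials in $y$, independent of $M$, $D$ and $\Delta$, with the following properties.

(i) Its dimension is at least $\eta p(W)/4$.

(ii) Its elements contain only monomials of weight at most $W$ and degree in $[d_0,d_1]$.

(iii) For every stream of cost at most $D$ there are numbers $e(z_0)\ge0$, $z_0\in\mathbb C\setminus\{0\}$, with
$$\sum_{z_0}e(z_0)\le(1+\eta)L(r+b-1)D,$$
such that $B(\mathcal Jf)$ has pole order at most $e(z_0)$ at $z_0$ for all $B\in\mathcal S$.

*Proof:* We reduce to finitely many local situations and show that each imposes few conditions.

1. Call $(k,h)$ an *incidence* at $z_0$ if $z_0=e^{2\pi it_k}q^{-h}$ and $0\le h\le r+b-2$. Let $\nu(z_0)$ be the sum of $\nu_{\alpha_k}$ over these incidences. Then $\sum\nu(z_0)\le(r+b-1)D$. Write
   $$f(q^lz_0e^s)=\sum_{n=1}^bA_{ln}s^{-n}+\sum_{n\ge0}g_{ln}s^n\qquad(0\le l<r).\tag{6}$$
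   By (F2), the array $A\in\mathbb C^{rb}$ equals $\sum_{(k,h)}T_{\alpha_k,h}\,a_k$, where $a_k$ is the amplitude of pulse $k$. The linear map $T_{\alpha,h}$ puts the polar part of site $h-l$, if there is such a site, in row $l$. It depends only on the model and $r$.

   If $\nu(z_0)=0$ there is no pole. There are finitely many multisets of pairs $(\alpha,h)$ with total cost $1\le\nu\le rb$. For each of them, $A$ lies in a fixed linear image of a product of sets $Y_\alpha$, of dimension at most $\nu-1$. All cases with $\nu(z_0)>rb$ are covered by one more family, in which $A$ is arbitrary and we set $\nu=rb+1$.

   A semialgebraic set has the same dimension as its Zariski closure [17, §2.8]. By the growth of the Hilbert function, the polynomials in $A$ of degree at most $d_1$, restricted to one family, span a space of dimension $O(d_1^{\nu-1})$.

2. Let $B$ satisfy (ii). Substitute the $s$-derivatives of (6), treating the $g_{ln}$ as indeterminates of weight $b+n$. In each term of a $j$th derivative, the exponent of $1/s$ plus the weight in $g$ is at most $b+j$. Consequently the coefficient of $s^{-n}$ in the result involves only the $p(W-n)$ monomials in $g$ of weight at most $W-n$. Their coefficients are polynomials in $A$ of degree at most $d_1$.

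   Require these polynomials to vanish on the family for all $n>(1+\eta)\nu L$. By (5), the number of linear conditions on $B$ is at most
   $$O(d_1^{\nu-1})\,\frac{\beta^{(1+\eta)\nu}}{1-e^{-\beta}}\,p(W)
   =O\big(\beta^{\eta\nu}\log^{\nu-1}(1/\beta)\big)\,p(W)=o(p(W)).$$
   Let $\mathcal S$ be the space defined by these conditions for all the families. Lemma 1 gives (i), and (iii) holds with $e(z_0)=(1+\eta)L\,\nu(z_0)$. ■

Now fix $\beta$ so small that Lemma 2 holds, that $\eta rL\ge1$, and that
$$(2d_1+1)\cdot\#\{\text{monomials of weight}\le W,\ \text{degree}<d_0\}<\dim\mathcal S.\tag{7}$$
This is possible because $\beta^2d_1\to0$. From here on $W$, $d_0$, $d_1$ and $\mathcal S$ are constants of the algorithm, and only the variables $y_{lj}$ with $j\le W$ are used.

*Proposition 2:* By solving a linear system of size $O(N)$ built from the data, one finds a nonzero polynomial
$$H(z,y)=\sum_{n=0}^Mz^nB_n(y),\qquad B_n\in\mathcal S,$$
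such that $H(z,\mathcal Jf)=0$ for every candidate.

*Proof:* Require that $H(z,\mathcal JF+y)$ contain no monomial in $y$ of degree less than $d_0$. Only monomials of weight at most $W$ can occur. The coefficient of each is a Laurent polynomial with exponents in $[-d_1M,(d_1+1)M]$, so it gives at most $(2d_1+1)(M+1)$ equations. There are $(M+1)\dim\mathcal S$ unknowns. By (7), a nonzero solution exists.

For a candidate, consider the rational function $\Phi=H(z,\mathcal Jf)$. The part of $H(z,\mathcal JF+y)$ of degree $h\ge d_0$ has coefficients of order at least $-(d_1-h)M$ at zero. By (F3) and Lemma 2(ii),
$$\operatorname{ord}_0\Phi\ge d_0(M+1)-(d_1-d_0)M,\qquad \operatorname{ord}_\infty\Phi\ge d_0(M+1)-M.$$
The sum of these bounds is at least
$$N\big(d_0-\tfrac12(d_1-d_0+1)\big)\ge(1-3\eta)rLN.$$
By Lemma 2(iii) and (4), this exceeds the total order of the poles of $\Phi$ in $\mathbb C\setminus\{0\}$. The orders of a nonzero rational function sum to zero over the Riemann sphere, so $\Phi=0$. ■

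### C. Spectral extrapolation

We have $\mathcal Jz^n=z^n\mathbf v(n)$, where $\mathbf v(n)=(n^jq^{ln})_{l,j}$. Nonresonance is used through the following bound.

*Lemma 3:* For a nonzero linear form $\lambda$, the function $\chi(n)=\lambda(\mathbf v(n))$ has $O(1)$ integer zeros in $[0,2b^2N]$.

*Proof:* Schmidt [18] proved the following. If the $p_l$ are complex polynomials, not all zero, and the $u_l$ are nonzero numbers such that no ratio $u_l/u_{l'}$, $l\ne l'$, is a root of unity, then the number of integer zeros of $\sum_lp_l(n)u_l^n$ is bounded in terms of $\sum_l(1+\deg p_l)$. This settles the case in which $q$ is not a root of unity.

Otherwise $q$ has order $P\ge N$. After applying a field automorphism of $\mathbb C$, we may assume $q=e^{2\pi i/P}$. Then $\chi(n)=\varphi(n/P)$, where $\varphi$ is a nonzero element of the fixed finite-dimensional space spanned by the functions $t^je^{2\pi ilt}$. By Hurwitz's theorem and the compactness of the unit sphere of this space, the number of zeros of $\varphi$ in $[0,2b^2]$ is uniformly bounded. ■

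*Proposition 3:* In $N^{O(1)}$ operations one can compute $N^{O(1)}$ rational maps, each in $O(1)$ complex variables, with numerators and a common denominator of degree $N^{O(1)}$. For every candidate, $(Z[m])_{M<m\le2b^2N}$ is the value of one of these maps at a point where its denominator is nonzero.

*Proof:* We cut the range of frequencies into boundedly many blocks and find a recursion on each.

1. Fix a candidate. Expand
   $$H(z,\mathcal Jf+y)=\sum_{h=0}^{d_1}H_h(z,y)$$
   into parts homogeneous in $y$. Let $v_h$ be the least order at $z=0$ of a coefficient of $H_h$, with $v_h=\infty$ if $H_h=0$. By Proposition 2, $v_0=\infty$.

   Apart from fewer than $d_1$ ties, the integers $n\in(M,2b^2N]$ fall into at most $d_1$ intervals, on each of which $v_h+hn$ has the same unique minimizer $h$. Such a minimizer has $|v_h|=O(N)$. Indeed, every $v_h$ is at least $-d_1M$, while the highest nonzero homogeneous part is that of $H$ itself and has order at most $M$.

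   On one interval, choose a $y$-derivative $\partial^\gamma$ of order $h-1$ such that
   $$\partial^\gamma H_h=z^{v_h}\big(\lambda(y)+O(z)\big)$$
   with $\lambda$ a nonzero linear form. Start a new block at the beginning of the interval and at each zero of $\chi(n)=\lambda(\mathbf v(n))$. Make each tie a block by itself. By Lemma 3 there are $O(1)$ blocks.

2. Consider a block $[n_0,n_1]$ with $n_1>n_0$. Let $f_0$ be the part of $f$ with exponents below $n_0$, and put
   $$G(z)=\sum_{j\ge0}Z[n_0+j]\,\mathbf v(n_0+j)\,z^j,\qquad
   E(z,y)=z^{-v_h-n_0}(\partial^\gamma H)(z,\mathcal Jf_0+z^{n_0}y).$$
   Since $\mathcal Jf=\mathcal Jf_0+z^{n_0}G$,
   $$E(z,y)=\sum_{d\ge h-1}z^{(d-h)n_0-v_h}\,(\partial^\gamma H_d)(z,y-G).$$
   Every term with $d\ne h$ is $O(z)$, because $h$ is the unique minimizer at $n_0$. As $E$ is a Laurent polynomial in $z$, it follows that
   $$E=\lambda(y)+\text{constant}+zE_1(z,y)$$
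   for a polynomial $E_1$.

   At $y=G$ only the term $d=h-1$ survives. Its order is at least $v_{h-1}-v_h-n_0$, which exceeds $n_1-n_0$ because $h$ is the unique minimizer at $n_1$. Writing $[z^j]$ for the coefficient of $z^j$, we obtain
   $$\chi(n_0+j)\,Z[n_0+j]=-[z^{j-1}]\,E_1(z,G(z)),\qquad1\le j\le n_1-n_0.\tag{8}$$
   Here $\chi(n_0+j)\ne0$, and the right side involves only earlier coefficients.

3. Enumerate the $N^{O(1)}$ choices of blocks and of pairs $(\gamma,v_h)$ for each block. For each choice, take the first coefficient of every block as an indeterminate, and run (8) symbolically, block by block. In this computation, $\lambda$ is the part of $E$ of degree zero in $z$ and degree one in $y$, and $zE_1$ is the part of positive degree in $z$. Discard the choice if a required $\chi(n_0+j)$ is identically zero.

   By Steps 1 and 2, every candidate is obtained from some choice by a specialization at which no divisor vanishes.

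4. It remains to bound the degrees. Suppose that the coefficients before a block have numerators and a common denominator $Q$ of degree at most $\Lambda$, where $\Lambda\ge1$. Multiplying $E$ by $Q^{d_1}$ does not affect (8). It makes the $\chi(n_0+j)$ and the coefficients of $E_1$ polynomials of degree at most $d_1\Lambda$. Let $\Pi=\prod_{j=1}^{n_1-n_0}\chi(n_0+j)$, which has degree $O(N\Lambda)$.

   Each term on the right of (8) has at most $d_1$ factors $Z[n_0+j']$, and their indices $j'$ sum to at most $j-1$. By induction, for $j\ge1$, $\Pi^jZ[n_0+j]$ is a polynomial of degree at most $j(\deg\Pi+d_1\Lambda+d_1)$.

   We may thus take $Q\,\Pi^{n_1-n_0}$ as the next common denominator. It is nonzero at the candidate, and the next degree bound is $O(N^2\Lambda)$. After $O(1)$ blocks all degrees are $N^{O(1)}$. Polynomials of such degrees in $O(1)$ variables are added and multiplied in $N^{O(1)}$ operations. ■
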